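# Computation for Supremal and Maximal Simulation-Based Controllable and Observable Sub-Specifications

Claude

*Autonomous unpublished manuscript*

**Abstract.** Simulation-based controllability and observability characterize the specifications that a simulation-based supervisor can enforce up to bisimilarity. Sun, Lin and Liu computed a supremal sub-specification after replacing observability by strong observability and assuming that the specification is "calculable". This paper removes both restrictions for finite nondeterministic automata. Sub-specifications are ordered by simulation, need not be subautomata, and carry no nonblocking requirement. Let $X$ and $Q$ be the state sets of the plant and the specification. Under strong observability, a supremal solution exists whenever any solution does, and it is computed in polynomial time. Under observability itself, a maximal solution with $2^{O(|X|(|X|+|Q|))}$ states is computed whenever any solution exists, and it is supremal if a supremal solution exists. The exponent is optimal up to a constant factor. Deciding whether a supremal solution exists under observability is EXPTIME-complete.

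## I. INTRODUCTION

Bisimulation [1] compares systems by their branching behavior, which makes it a natural control objective for nondeterministic discrete event systems. Zhou, Kumar and Jiang [2] proved a small model theorem for this objective. Liu, Lin and Dziong [3] developed a framework in which a supervisor under partial observation exists exactly when the specification is simulation-based controllable and simulation-based observable. If these conditions fail, one looks for a largest sub-specification that satisfies them.

Sun, Lin, Liu and Chen [4] treated this problem under full observation. Sun, Lin and Liu [5] treated partial observation, for a plant $G$ with states $X$, a specification $R$ with states $Q$, and events $\Sigma$. They compute the supremal controllable and *strong* observable subautomaton in time $O(|Q|^3|X|^3|\Sigma|^2)$. They require $R$ to be *calculable*: every state reached by two different strings must already enable the events that the conditions could demand of it. When $G$ also simulates $R$, they conclude that their output is supremal in the simulation preorder.

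Other work addresses neighboring problems. Sun, Lin and Chen [6] compute supremal sub-specifications of deterministic specifications under full observation. Takai [7], Li [8] and Wang et al. [9] construct maximally permissive supervisors for similarity control. Their supervisors are nondeterministic and are not subject to the observability condition of [3]. Yin and Lafortune [10], [11] construct maximal supervisors for language specifications under partial observation, also above a prescribed lower bound. Pinchinat and Riedweg [12] give a general logical procedure that computes a maximally permissive controller under partial observation when one exists.

This paper solves the problem of [5] with neither calculability nor the assumption that $G$ simulates $R$.

1. The controllable and strong observable sub-specifications, if there are any, have a supremal element with at most $|Q||X|+1$ states. It is computed in time $O(|\Sigma||X|^2(|X|+|Q|^2))$ (Theorem 2).
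2. Strong observability, together with controllability, forbids disabling any event after the first step (Proposition 1). We therefore return to observability itself. Whenever a solution exists, we compute a maximal one in time $|\Sigma|^{O(1)}2^{O(|X|(|X|+|Q|))}$. Moreover, every solution lies below a computable maximal one (Theorem 3).
3. Deciding whether a supremal controllable and observable sub-specification exists is EXPTIME-complete (Theorem 4). It can require $2^{\Omega(|X|(|X|+|Q|))}$ states (Theorem 5).

Determinizing the plant and then building an observer would cost two exponentials. We avoid one of them by adapting the one-token game for history-deterministic automata, and its copycat argument [13]–[15], to a plant whose supervisor is still unknown. Sets of state pairs serve as supervisor states in [7]–[9]. Our discounted weight is in the spirit of language-measure optimization [16], and our hardness proof adapts the encoding of alternation by simulation in [17].

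Section II fixes the definitions. Sections III and IV treat full and partial observation. Section V gives an example, and Section VI concludes.

## II. PRELIMINARY

### A. Discrete Event System

All automata are finite and use the same nonempty event set $\Sigma=\Sigma_c\,\dot\cup\,\Sigma_{uc}=\Sigma_o\,\dot\cup\,\Sigma_{uo}$. The projection $P$ erases unobservable events. The plant, the specification and a candidate sub-specification are
$$G=(X,\Sigma,x_0,\alpha,X_m),\quad R=(Q,\Sigma,q_0,\delta,Q_m),\quad S=(Y,\Sigma,p_0,\eta,Y_m).$$
Their transition functions are set-valued and extend to strings and sets of states. We write $L(\cdot)$ for the generated language and $s^{-1}K=\{t: st\in K\}$. The set of events active at a state, or at some member of a set of states, is $\Gamma(\cdot)$.

A *simulation* is a relation $\phi$ between states with the following property. If $(p,r)\in\phi$, then $r$ is marked whenever $p$ is, and each $\sigma$-successor of $p$ is related to some $\sigma$-successor of $r$. We write $p\prec r$ if some simulation contains $(p,r)$. Automata are compared through their initial states.

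**Definition 1** ([3], [5]). Let $S\prec G$. Then $S$ is *simulation-based controllable*, *observable* or *strong observable* if it satisfies (C), (O) or (SO), respectively.

- **(C)** If $p\in\eta(p_0,s)$, $\sigma\in\Sigma_{uc}$ and $s\sigma\in L(G)$, then $\sigma\in\Gamma(p)$.
- **(O)** If $p\in\eta(p_0,s)$, $\sigma\in\Sigma_c$, $s\sigma\in L(G)$, and $s'\sigma\in L(S)$ for some $s'$ with $P(s')=P(s)$, then $\sigma\in\Gamma(p)$.
- **(SO)** First, $L(G)\cap\Sigma_{uo}^*\subseteq L(S)$. Second, if $s'\in L(S)\setminus\{\epsilon\}$, $P(s)=P(s')$, $p\in\eta(p_0,s)$, $\sigma\in\Sigma_c$ and $s\sigma,s'\sigma\in L(G)$, then $\sigma\in\Gamma(p)$.

**Definition 2.** Let $\mathcal C$ be the class of automata $S$ that satisfy $S\prec R$, $S\prec G$ and (C). Let $\mathcal O$ and $\mathcal S$ be its subclasses satisfying (O) and (SO), respectively. A member of a class is *supremal* if it simulates every member. It is *maximal* if it simulates every member that simulates it.

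The class $\mathcal S$ is the prelattice studied in [5], where it is shown that $\mathcal S\subseteq\mathcal O$.

**Definition 3.** $S$ is *determinate* (cf. [1]) if $\Gamma(p)=\{\sigma:s\sigma\in L(S)\}$ whenever $p\in\eta(p_0,s)$.

A determinate $S$ has two elementary properties.

- **(D1)** Every state reached by $s$ generates $s^{-1}L(S)$. This follows by induction on strings.
- **(D2)** An automaton with no reachable marked state is simulated by $S$ if and only if its language is contained in $L(S)$. For the simulation, relate states reached by a common string.

### B. Lattice Theory and the Token Operator

Let $\beta$ be the transition function of the disjoint union of $G$ and $R$. Put
$$V=X\times(X\,\dot\cup\,Q),\qquad \kappa=|V|=|X|(|X|+|Q|),\qquad Z_0=\{(x_0,x_0),(x_0,q_0)\}.$$

**Definition 4.** The *token operator* of an event $\sigma$ on the complete lattice $(2^V,\subseteq)$ is
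$$F_\sigma(Z)=\{(y,r)\in V:\ \alpha(y,\sigma)=\emptyset,\ \text{or}\ \alpha(y,\sigma)\times\{r'\}\subseteq Z\text{ for some }r'\in\beta(r,\sigma)\}.$$

In contrast with simulation, one successor $r'$ must answer all successors of $y$. Each $F_\sigma$ is monotone. Hence, for $\Theta\subseteq\Sigma$, the inequalities $Z\subseteq F_\sigma(Z)$, $\sigma\in\Theta$, have a greatest solution $W_\Theta$, the union of all solutions. Write $W=W_\Sigma$ and $W_{uc}=W_{\Sigma_{uc}}$.

**Lemma 1.** $W_\Theta$ is computable in time $O(|\Sigma||X|(|X|+|Q|)^2)$. If $x\in X$ and $(y,x),(x,r)\in W_\Theta$, then $(y,r)\in W_\Theta$.

*Proof.* Consider the following game from $(y,r)$. The opponent picks $\sigma\in\Theta\cap\Gamma(y)$, the player picks $r'\in\beta(r,\sigma)$, and the opponent picks $y'\in\alpha(y,\sigma)$. Play continues from $(y',r')$, and the player loses if unable to move. The player's winning pairs form $W_\Theta$. The game graph has the stated size, and backward propagation solves a safety game in linear time.

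For the second claim, let $\sigma\in\Theta\cap\Gamma(y)$. Choose $x'\in\alpha(x,\sigma)$ with $\alpha(y,\sigma)\times\{x'\}\subseteq W_\Theta$. Then choose $r'\in\beta(r,\sigma)$ with $\alpha(x,\sigma)\times\{r'\}\subseteq W_\Theta$. We obtain $\alpha(y,\sigma)\times\{r'\}\subseteq W_\Theta\circ W_\Theta$. So this composition solves the inequalities and is contained in $W_\Theta$. ∎

## III. FULL OBSERVATION

As in [4] and [5], this section imposes only controllability. The construction is related to the one for similarity control in [7].

Let $S_c$ have as states the triples $(q,x,D)$ with $x\in D\subseteq X$ and $D\times\{x,q\}\subseteq W_{uc}$. The $\sigma$-successors of $(q,x,D)$ are the states $(q',x',\alpha(D,\sigma))$ with $q'\in\delta(q,\sigma)$ and $x'\in\alpha(x,\sigma)$. A state is marked when $q$ and $x$ both are. The initial state is $(q_0,x_0,\{x_0\})$, which is a state exactly when $Z_0\subseteq W_{uc}$.

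**Theorem 1.** $\mathcal C\neq\emptyset$ if and only if $Z_0\subseteq W_{uc}$. In that case $S_c$ is supremal in $\mathcal C$.

*Proof.* Suppose $Z_0\subseteq W_{uc}$. The coordinate projections give $S_c\prec R$ and $S_c\prec G$. A state $(q,x,D)$ reached by $s$ has $D=\alpha(x_0,s)$.

Let $\sigma\in\Sigma_{uc}\cap\Gamma(D)$. Since $D\times\{x\}\subseteq W_{uc}$, each $y'\in\alpha(D,\sigma)$ satisfies $(y',x'')\in W_{uc}$ for some $x''\in\alpha(x,\sigma)$. In particular, $\alpha(x,\sigma)\ne\emptyset$. Since $(x,x),(x,q)\in W_{uc}$, there are successors $x',q'$ with $\alpha(x,\sigma)\times\{x',q'\}\subseteq W_{uc}$. Lemma 1 gives $\alpha(D,\sigma)\times\{x',q'\}\subseteq W_{uc}$. Thus $\sigma$ is active at $(q,x,D)$, and $S_c\in\mathcal C$.

Conversely, let $S\in\mathcal C$. Let $Z$ consist of the pairs $(y,r)$ for which there are $s$ and $p\in\eta(p_0,s)$ with $y\in\alpha(x_0,s)$ and $p\prec r$. Take such a pair and $\sigma\in\Sigma_{uc}\cap\Gamma(y)$. By (C) there is $p'\in\eta(p,\sigma)$, and some $r'\in\beta(r,\sigma)$ simulates $p'$. Hence $\alpha(y,\sigma)\times\{r'\}\subseteq Z$. It follows that $Z_0\subseteq Z\subseteq W_{uc}$.

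Relate $p\in\eta(p_0,s)$ to $(q,x,\alpha(x_0,s))$ whenever $x\in\alpha(x_0,s)$, $p\prec x$ and $p\prec q$. These triples are states of $S_c$, because $Z\subseteq W_{uc}$. Matching each transition of $p$ from both $q$ and $x$ shows that this relation is a simulation. ∎

## IV. PARTIAL OBSERVATION

We first describe $\mathcal O$ and $\mathcal S$ through deterministic automata labelled by subsets of $V$. Both algorithms rest on this description.

### A. Labelled Supervisors

Let $M=(N,\Sigma,n_0,\mu)$ be a deterministic automaton with a partial transition function, and put $K(M)=L(M)\cap L(G)$. For $n\in N$ and $E\subseteq X$, let $K_n(E)$ be the set of strings executable both from $n$ and from some state of $E$. We abbreviate $K_n(\{x\})$ to $K_n(x)$.

**Definition 5.** $M$ is a *supervisor* if every uncontrollable event is active at every state and every unobservable transition is a self-loop.

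For $B\subseteq\Sigma$, let $M_B$ be the deterministic automaton with states $n_0,n_1$ in which the events of $B$ lead from $n_0$ to $n_1$ and every event loops at $n_1$. Put
$$A_0=\Gamma(x_0)\cap\big(\Sigma_{uc}\cup\Sigma_{uo}\cup\{\sigma: u\sigma\in L(G)\text{ for some }u\in\Sigma_{uo}^+\}\big).$$

**Proposition 1.** Let $S\prec R$ and $S\prec G$.

(a) $S\in\mathcal O$ if and only if $S$ is determinate and $L(S)=K(M)$ for some supervisor $M$.

(b) $S\in\mathcal S$ if and only if $S$ is determinate and $L(S)=K(M_B)$ for some $B$ with $A_0\subseteq B\subseteq\Gamma(x_0)$.

*Proof.* (a) Let $S\in\mathcal O$. Conditions (C) and (O), with $s'=s$, show that $S$ is determinate. For $M$ we use the usual observer construction [18]. Its states are the sets
$$n_w=\bigcup_{P(s)=w}\eta(p_0,s),$$
and $n_\epsilon$ is initial. An event $\sigma$ is enabled at $n_w$ if it is uncontrollable or active at a member of $n_w$. It leads to $n_{wP(\sigma)}$, which depends only on the set $n_w$ and on $\sigma$. For $s\in L(S)$ and $s\sigma\in L(G)$, conditions (C) and (O) show that $\sigma$ is enabled at $n_{P(s)}$ exactly when $s\sigma\in L(S)$. Induction gives $K(M)=L(S)$.

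Conversely, a supervisor never disables an uncontrollable event, and its strings with equal projections reach the same state. Together with determinacy, this gives (C) and (O).

(b) Let $S\in\mathcal S$, $s\neq\epsilon$ and $p\in\eta(p_0,s)$. Conditions (C) and (SO), with $s'=s$, give $\Gamma(p)=\{\sigma:s\sigma\in L(G)\}$. Hence $S$ is determinate and $L(S)=K(M_B)$ for $B=\Gamma(p_0)$.

The uncontrollable members of $A_0$ lie in $B$ by (C), and the unobservable ones by the first part of (SO). The others lie in $B$ by the second part, with $s'=u$ and $s=\epsilon$.

Conversely, assume the stated form. For $s\ne\epsilon$, determinacy gives (C) and the second part of (SO). For $s=\epsilon$, these conditions demand only events of $A_0$. Finally, every nonempty unobservable string of $G$ starts with an event of $A_0$. ∎

**Definition 6.** A *labelling* of a deterministic automaton $M$ is a map $Z:N\to2^V$ such that
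$$Z(n)\subseteq F_\sigma\big(Z(\mu(n,\sigma))\big)\quad\text{for all }n\in N,\ \sigma\in\Gamma(n).$$
The pointwise union of all labellings is the greatest labelling $W^M$. We call $M$ *valid* if $Z_0\subseteq W^M(n_0)$.

Put $H=Q\times X$ and $h_0=(q_0,x_0)$. A pair in $H$ is marked when both components are. For $Z'\subseteq V$, write $(q,x)\xrightarrow{\sigma,Z'}(q',x')$ if
$$q'\in\delta(q,\sigma),\qquad x'\in\alpha(x,\sigma),\qquad \alpha(x,\sigma)\times\{x',q'\}\subseteq Z'.$$

**Definition 7.** For a labelling $Z$ of $M$, the automaton $S[M,Z]$ has states $N\times H$ and initial state $(n_0,h_0)$. A state $(n,h)$ is marked when $h$ is. There is a $\sigma$-transition from $(n,h)$ to $(n',h')$ when $n'=\mu(n,\sigma)$ and $h\xrightarrow{\sigma,Z(n')}h'$. We write $S[M]=S[M,W^M]$.

Every transition of $S[M,Z]$ is a transition of $S[M]$, so $S[M,Z]\prec S[M]$.

**Proposition 2.** If $Z$ is a labelling with $Z_0\subseteq Z(n_0)$, then $S[M,Z]$ is determinate, generates $K(M)$, and is simulated by both $R$ and $G$.

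*Proof.* The two simulations are coordinate projections. We first show that
$$x\in X,\ (y,x)\in Z(n)\ \Longrightarrow\ K_n(y)\subseteq K_n(x).\tag{1}$$
Use induction on the length of the string. Let $\sigma t\in K_n(y)$ and $n'=\mu(n,\sigma)$. Then $t\in K_{n'}(y')$ for some $y'\in\alpha(y,\sigma)$. The labelling supplies $x'\in\alpha(x,\sigma)$ with $(y',x')\in Z(n')$. So $t\in K_{n'}(x')$, and $\sigma t\in K_n(x)$.

Next we show that every state $(n,q,x)$ reached by $s$ satisfies
$$(x,x),(x,q)\in Z(n),\qquad K_n(x)=s^{-1}K(M).\tag{2}$$
This holds for $s=\epsilon$. Consider a $\sigma$-transition from such a state to $(n',q',x')$. Since $x'\in\alpha(x,\sigma)$, both $(x',x')$ and $(x',q')$ lie in $Z(n')$. Also $\alpha(x,\sigma)\times\{x'\}\subseteq Z(n')$, so (1) gives
$$(s\sigma)^{-1}K(M)=K_{n'}(\alpha(x,\sigma))=K_{n'}(x').$$
This proves (2). In particular, every generated string belongs to $K(M)$.

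Finally, let $(n,q,x)$ be reached by $s$, and let $s\sigma\in K(M)$. By (2), $\sigma$ is active at $n$ and at $x$. Applying the labelling inequality to $(x,x)$ and $(x,q)$ produces a $\sigma$-successor of $(n,q,x)$. This proves determinacy and the equality of languages. ∎

**Proposition 3.** Let $S$ be determinate with $S\prec R$ and $S\prec G$. If $M$ is deterministic and $K(M)=L(S)$, then $M$ is valid and $S\prec S[M]$.

*Proof.* Let $Z(n)$ consist of the pairs $(y,r)$ for which there are $s$ and $p$ with
$$\mu(n_0,s)=n,\quad p\in\eta(p_0,s),\quad y\in\alpha(x_0,s),\quad p\prec r.$$
Take such a pair and $\sigma\in\Gamma(n)\cap\Gamma(y)$. Then $s\sigma\in K(M)=L(S)$, so determinacy gives $p'\in\eta(p,\sigma)$. Some $r'\in\beta(r,\sigma)$ simulates $p'$. Hence $\alpha(y,\sigma)\times\{r'\}\subseteq Z(\mu(n,\sigma))$. Thus $Z$ is a labelling, and $Z_0\subseteq Z(n_0)$.

Relate $p$ to $(n,q,x)$ if $p\prec q$, $p\prec x$, and a common string $s$ reaches $p$, $n$ and $x$. This relation contains the initial pair and respects marking. Given $p'\in\eta(p,\sigma)$, the state $n'=\mu(n,\sigma)$ is defined. Choose $\sigma$-successors $q',x'$ of $q,x$ that simulate $p'$. Since $\alpha(x,\sigma)\subseteq\alpha(x_0,s\sigma)$, we have
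$$\alpha(x,\sigma)\times\{x',q'\}\subseteq Z(n')\subseteq W^M(n').$$
So $(n',q',x')$ is a $\sigma$-successor of $(n,q,x)$ that is related to $p'$. ∎

### B. Supremal Simulation-Based Controllable and Strong Observable Sub-Specifications

**Algorithm 1.**

*Step 1.* Compute $W$, $A_0$ and $A=\{\sigma\in\Gamma(x_0):Z_0\subseteq F_\sigma(W)\}$.

*Step 2.* If $A_0\not\subseteq A$, report $\mathcal S=\emptyset$.

*Step 3.* Otherwise, return the accessible part of $S[M_A]$.

**Theorem 2.** For all $G$ and $R$, Algorithm 1 decides whether $\mathcal S$ is empty. If it is not, the output is supremal in $\mathcal S$ and has at most $|Q||X|+1$ states. The running time is $O(|\Sigma||X|^2(|X|+|Q|^2))$.

*Proof.* The greatest labelling of $M_B$ assigns $W$ to $n_1$ and $\bigcap_{\sigma\in B}F_\sigma(W)$ to $n_0$. So for $B\subseteq\Gamma(x_0)$, the automaton $M_B$ is valid exactly when $B\subseteq A$. If $A_0\subseteq A$, Propositions 1 and 2 give $S[M_A]\in\mathcal S$.

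Conversely, let $S\in\mathcal S$, with $B$ as in Proposition 1(b). Proposition 3 gives $A_0\subseteq B\subseteq A$ and $S\prec S[M_B]$. Every transition of $S[M_B]$ is a transition of $S[M_A]$, so $S\prec S[M_A]$.

Only one accessible state has first component $n_0$, which gives the size bound. Lemma 1 bounds the cost of $W$, and $A_0$ is found by graph search. All tests $\alpha(x,\sigma)\times\{r'\}\subseteq W$ can be tabulated in time $O(|\Sigma||X|^2(|X|+|Q|))$. There are then $O(|\Sigma||X|^2|Q|^2)$ candidate transitions to inspect. ∎

**Remark 1.** Theorem 2 depends on allowing outputs that are not subautomata. For unrestricted $G$ and $R$, it is NP-hard to decide whether some state-induced subautomaton of $R$ belongs to $\mathcal S$.

Given nonempty clauses $C_j$, let $G$ consist of uncontrollable transitions $x_0\xrightarrow{c_j}x_1$. Let $R$ have $q_0\xrightarrow{c_j}(j,l)$ for each literal $l\in C_j$, and $(j,l)\xrightarrow{z}(j',l')$ whenever $l$ and $l'$ are complementary. All events are observable and no state is marked. Since $G$ has no $z$-transition, a subautomaton is in $\mathcal S$ exactly when it keeps a literal of every clause and no complementary pair.

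### C. Maximal Simulation-Based Controllable and Observable Sub-Specifications

We need to select a supervisor with a maximal language. The selection is stated abstractly because it is used twice.

**Definition 8.** A *label system* consists of a finite set $\Lambda$, a subset $\Lambda_0$, relations $\leadsto_\sigma$ on $\Lambda$ for $\sigma\in\Sigma$, and event sets $\mathrm{Req}(\ell)\supseteq\Sigma_{uc}$ for $\ell\in\Lambda$. A supervisor *conforms* if there is a map $\ell:N\to\Lambda$ with $\ell(n_0)\in\Lambda_0$ such that, for every $n$,
$$\mathrm{Req}(\ell(n))\subseteq\Gamma(n),\qquad \ell(n)\leadsto_\sigma\ell(\mu(n,\sigma))\ \text{ for all }\sigma\in\Gamma(n).$$

**Lemma 2.** Suppose some supervisor conforms. In time polynomial in $|\Lambda|$, $2^{|X|}$ and $|\Sigma|$, one can compute a conforming supervisor $M^*$ with at most $|\Lambda|2^{|X|}$ states such that no conforming $M$ has $K(M)\supsetneq K(M^*)$.

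*Proof.* **Pruning.** Define
$$\Theta(\ell)=\{\sigma\in\Sigma_{uo}:\ell\leadsto_\sigma\ell\}\cup\{\sigma\in\Sigma_o:\ell\leadsto_\sigma\ell'\text{ for some }\ell'\in\Lambda\}.$$
Repeatedly delete labels with $\mathrm{Req}(\ell)\not\subseteq\Theta(\ell)$, updating $\Theta$. By induction, no label used by a conforming supervisor is deleted. We may therefore assume that $\mathrm{Req}(\ell)\subseteq\Theta(\ell)$ for all $\ell$ and that $\Lambda_0\ne\emptyset$.

**Weight.** Let $\lambda=1/(2|\Sigma|)$, and define the convergent sum
$$\omega(K)=\sum_{w\in\Sigma_o^*}\lambda^{|w|}\,\big|\{\sigma: s\sigma\in K\text{ for some }s\text{ with }P(s)=w\}\big|.$$
Every term is monotone in $K$. Suppose $K(M)\subsetneq K(M')$ for supervisors $M,M'$, and take a shortest string $s\sigma$ in the difference. Then $M$ disables $\sigma$ after every string with projection $P(s)$. So the term for $P(s)$ increases strictly, and $\omega(K(M))<\omega(K(M'))$. It thus suffices to maximize $\omega$.

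For a supervisor $M$, put $f_M(n,E)=\omega(K_n(E))$. Let $E'$ be the set reachable from $E$ by strings over $\Gamma(n)\cap\Sigma_{uo}$. Splitting strings at their first observable event gives
$$f_M(n,E)=|\Gamma(E')\cap\Gamma(n)|+\lambda\sum_{\sigma\in\Gamma(n)\cap\Sigma_o}f_M\big(\mu(n,\sigma),\alpha(E',\sigma)\big).\tag{3}$$

**Optimization.** Let $E^\ell$ be the set reachable from $E$ by strings over $\Theta(\ell)\cap\Sigma_{uo}$. Consider the equations
$$v(E,\ell)=|\Gamma(E^\ell)\cap\Theta(\ell)|+\lambda\sum_{\sigma\in\Theta(\ell)\cap\Sigma_o}\ \max_{\ell':\,\ell\leadsto_\sigma\ell'}v\big(\alpha(E^\ell,\sigma),\ell'\big).\tag{4}$$
The right side is a monotone map $\Phi(v)$ and a contraction with factor $1/2$ in the maximum norm. So (4) has a unique solution $v$, and $v\ge0$.

If $v'\ge\Phi(v')$, iteration gives $v'\ge v$. Hence $v$ is the unique minimizer of the sum of coordinates subject to $v'\ge\Phi(v')$. With one auxiliary variable for each maximum, this is a linear program of size polynomial in the stated parameters. It is solved exactly in polynomial time [19].

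**Construction.** The states of $M^*$ are the pairs $(E,\ell)$, and the events enabled at $(E,\ell)$ are those of $\Theta(\ell)$. Unobservable events loop. An observable $\sigma$ leads to $(\alpha(E^\ell,\sigma),\ell')$, where $\ell'$ is a fixed maximizer in (4). The initial state is $(\{x_0\},\ell_0)$, where $\ell_0$ maximizes $v(\{x_0\},\cdot)$ over $\Lambda_0$.

This supervisor conforms. By (3), the values $f_{M^*}((E,\ell),E)$ solve the contractive linear system obtained by fixing these maximizers in (4). So does $v$. Hence $\omega(K(M^*))=v(\{x_0\},\ell_0)$.

**Optimality.** Let $M$ conform through a map $\ell$. At each $n$, add self-loops for all events of $\Theta(\ell(n))\cap\Sigma_{uo}$. This preserves conformity and does not decrease $\omega(K(M))$. Now $E'=E^{\ell(n)}$ in (3), and $\Gamma(n)\subseteq\Theta(\ell(n))$.

Let $d$ be the maximum of $0$ and all differences $f_M(n,E)-v(E,\ell(n))$. Comparing (3) with (4), and using $v\geq 0$, gives $d\le d/2$. So $d=0$ and $\omega(K(M))\le\omega(K(M^*))$. ∎

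**Algorithm 2.**

*Step 1.* If $Z_0\not\subseteq W_{uc}$, report $\mathcal O=\emptyset$.

*Step 2.* Otherwise, take $\Lambda=2^V$, $\Lambda_0=\{Z:Z_0\subseteq Z\}$ and $\mathrm{Req}(Z)=\Sigma_{uc}$. Let $Z\leadsto_\sigma Z'$ mean $Z\subseteq F_\sigma(Z')$. Compute $M^*$ by Lemma 2.

*Step 3.* Compute $W^{M^*}$ by fixed-point iteration, and return $S^*=S[M^*]$.

**Theorem 3.** For all $G$ and $R$, the following hold.

(a) $\mathcal O\neq\emptyset$ if and only if $Z_0\subseteq W_{uc}$. This is decidable in polynomial time.

(b) If $\mathcal O\ne\emptyset$, Algorithm 2 returns a maximal element of $\mathcal O$ with at most $|Q||X|2^{|X|+\kappa}$ states, in time $|\Sigma|^{O(1)}2^{O(\kappa)}$. If $\mathcal O$ has a supremal element, the output is supremal.

(c) Every $S_0\in\mathcal O$ is simulated by a maximal element of $\mathcal O$ that is computable in exponential time from $G$, $R$ and $S_0$.

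*Proof.* (a) Necessity follows from Theorem 1. For sufficiency, take the one-state supervisor that enables exactly $\Sigma_{uc}$, label it by $W_{uc}$, and apply Propositions 1 and 2. Lemma 1 gives the time bound.

(b) The conforming supervisors in Step 2 are exactly the valid ones, and one exists by the proof of (a). So $S^*\in\mathcal O$ by Propositions 1 and 2.

Suppose $S^*\prec S\in\mathcal O$. By Propositions 1 and 3, $L(S)=K(M)$ for a valid supervisor $M$. This language contains $K(M^*)$, so it equals $K(M^*)$ by Lemma 2. Proposition 3, applied to $S$ and $M^*$, gives $S\prec S^*$. Thus $S^*$ is maximal.

A supremal element simulates $S^*$ and is therefore simulated by it. The bounds follow from Lemma 2, since Step 3 is polynomial in the sizes of $M^*$, $G$ and $R$.

(c) Let $S_0=(Y,\Sigma,p_0,\eta,Y_m)$. Use the following label system.

- A label is a pair $(Z,T)$ with $Z\subseteq V$ and $T\subseteq Y\times H$, such that $h$ is marked whenever $(p,h)\in T$ and $p$ is marked.
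- It belongs to $\Lambda_0$ if $Z_0\subseteq Z$ and $(p_0,h_0)\in T$.
- Its required events are $\Sigma_{uc}$ and the events active at some $p$ occurring in $T$.
- $(Z,T)\leadsto_\sigma(Z',T')$ holds if $Z\subseteq F_\sigma(Z')$ and, for all $(p,h)\in T$ and $p'\in\eta(p,\sigma)$, there is a step $h\xrightarrow{\sigma,Z'}h'$ with $(p',h')\in T'$.

A supervisor $M$ conforms exactly when it is valid and $S_0\prec S[M]$. Indeed, conforming labels give a labelling $Z$ and a simulation from $S_0$ to $S[M,Z]$. In the other direction, take $Z=W^M$ and $T(n)=\{(p,h):p\prec(n,h)\}$.

By Propositions 1 and 3, every $S\in\mathcal O$ with $S_0\prec S$ has $L(S)=K(M)$ for a conforming $M$. This applies to $S_0$ itself, so Lemma 2 yields a conforming $M^*$. Then $S_0\prec S[M^*]\in\mathcal O$. If $S[M^*]\prec S\in\mathcal O$, then $S_0\prec S$, so $L(S)=K(M^*)$ by Lemma 2. Proposition 3 gives $S\prec S[M^*]$. There are at most $2^{\kappa+|Y||Q||X|}$ labels, which gives the time bound. ∎

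### D. Existence and Size of the Supremal Solution

**Theorem 4.** Deciding whether $\mathcal O$ has a supremal element is EXPTIME-complete. With the alphabet as part of the input, hardness holds for deterministic three-state plants with $\Sigma_c\subseteq\Sigma_o$ and no marked states.

*Proof.* **Upper bound.** If $\mathcal O=\emptyset$, the answer is negative. Otherwise compute $S^*=S[M^*]$, where $M^*=(N^*,\Sigma,m_0,\mu^*)$. By Theorem 3 and Propositions 1–3, a supremal element fails to exist exactly when
$$S[M,Z]\not\prec S^*\ \text{ for some supervisor }M\text{ and labelling }Z\text{ with }Z_0\subseteq Z(n_0).\tag{5}$$

Let $\mathcal Z$ be the family of sets $Z\subseteq W_{uc}$ with $Z\subseteq F_\sigma(Z)$ for all $\sigma\in\Sigma_{uc}\cap\Sigma_{uo}$. Every label of a labelled supervisor lies in $\mathcal Z$, because the union of its labels solves the inequalities defining $W_{uc}$. Conversely, each $Z\in\mathcal Z$ is the initial label of a two-state labelled supervisor. It enables only $\Sigma_{uc}$, and its observable events lead to a second state labelled $W_{uc}$.

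Let $\mathcal B\subseteq N^*\times\mathcal Z\times2^{H\times H}$ be the least set that contains all triples $(m,Z,\emptyset)$ and is closed under the following rule. To add $(m,Z,T)$, choose:

- an event set $\Theta\supseteq\Sigma_{uc}$;
- for each $\sigma\in\Theta$, a set $Z_\sigma\in\mathcal Z$ with $Z\subseteq F_\sigma(Z_\sigma)$, where $Z_\sigma=Z$ if $\sigma$ is unobservable;
- for each observable $\sigma\in\Theta\cap\Gamma(m)$, a set $T_\sigma$ with $(\mu^*(m,\sigma),Z_\sigma,T_\sigma)\in\mathcal B$;
- a linear order on $T$.

Each $(h,g)\in T$ must then satisfy one of two conditions.

(i) The pair $h$ is marked and $g$ is not.

(ii) There are $\sigma\in\Theta$ and a step $h\xrightarrow{\sigma,Z_\sigma}h'$ with the following property. For every $\sigma$-successor $(m',g')$ of $(m,g)$ in $S^*$, the pair $(h',g')$ lies in $T_\sigma$ if $\sigma$ is observable, and precedes $(h,g)$ in $T$ otherwise.

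We claim that $(m,Z,T)\in\mathcal B$ implies the existence of a labelled supervisor whose initial state $n$ has label $Z$ and satisfies $(n,h)\not\prec(m,g)$ for all $(h,g)\in T$.

Argue by induction on the derivation. For $T=\emptyset$, use the two-state supervisor. For an application of the rule, create a state $n$ with label $Z$ and self-loops $\Theta\cap\Sigma_{uo}$. Send each observable $\sigma\in\Theta$ to the initial state of the supervisor supplied by the induction hypothesis. If $\sigma\notin\Gamma(m)$, use the two-state supervisor for $Z_\sigma$ instead. Conditions (i) and (ii) give the claim by induction along the order on $T$.

Conversely, fix a supervisor $M$ with a labelling $Z$. Let $\prec_0$ be the full relation between the states of $S[M,Z]$ and $S^*$. Let $\prec_{k+1}$ require the marking condition and that each transition be matched with successors related by $\prec_k$. These relations decrease and reach $\prec$ after finitely many steps. Put
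$$T_k(n,m)=\{(h,g):(n,h)\not\prec_k(m,g)\}.$$
Then $(m,Z(n),T_k(n,m))\in\mathcal B$ for all $n,m$, by induction on $k$. For the step from $k$ to $k+1$, take
$$\Theta=\Gamma(n),\qquad Z_\sigma=Z(\mu(n,\sigma)),\qquad T_\sigma=T_k(\mu(n,\sigma),\mu^*(m,\sigma)),$$
and order the pairs by the first index $j$ at which they enter $T_j(n,m)$.

Therefore (5) holds exactly when $\mathcal B$ contains some $(m_0,Z,T)$ with $Z_0\subseteq Z$ and $(h_0,h_0)\in T$. There are exponentially many triples and exponentially many choices in the rule. So $\mathcal B$ is computable in exponential time.

**Lower bound.** Alternating polynomial space equals EXPTIME [20]. Take an alternating Turing machine and an input on which it uses $k$ cells, with $k$ polynomially bounded. We may assume that the initial configuration is not accepting and that halting configurations have no instructions. We may also assume that each universal control state has exactly two instructions for each scanned symbol, numbered $0$ and $1$.

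Let $\Delta_b=\{(b,\tau):\tau\text{ an instruction}\}$ for $b\in\{0,1\}$, and $\Delta=\Delta_0\cup\Delta_1\cup\{\#\}$. The letter $(b,\tau)$ is *legal* in a configuration if $\tau$ applies and, when the configuration is universal, has number $b$. It executes $\tau$. The letter $\#$ is legal exactly in accepting configurations, and changes nothing.

Let $J$ be the prefix-closed language of legal strings from the initial configuration. Then $J=\bigcap_{i=1}^kL(D_i)$ for deterministic automata $D_i$ of polynomial size. Here $D_i$ stores the control state, the head position and cell $i$. It checks legality, except that it verifies the scanned symbol only when the head is on cell $i$.

Consider the following game. In each round, Player II names a bit $b$, and Player I plays a legal letter of $\Delta_b\cup\{\#\}$. Player I wins by playing $\#$, and Player II wins all other plays. Player I has a winning strategy exactly when the machine accepts.

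The events of our instance are:

- unobservable uncontrollable events $u_1,\dots,u_k$;
- an observable uncontrollable event $e$;
- the letters of $\Delta$, which are observable and controllable.

The plant has transitions $x_0\xrightarrow{u_i}x_1$, $x_1\xrightarrow{e}x_2$ and $x_2\xrightarrow{a}x_1$ for $a\in\Delta$. In $R$, the event $u_i$ leads from $q_0$ to $(d_i,\mathrm{live})$, where $d_i$ is the initial state of $D_i$. For each state $d$ of each $D_i$ and each bit $b$, there are transitions
$$(d,\mathrm{live})\xrightarrow{e}(d,b),\qquad (d,\mathrm{free})\xrightarrow{e}(d,\mathrm{free}).$$
Each transition $d\xrightarrow{a}d'$ of $D_i$ gives $(d,\mathrm{free})\xrightarrow{a}(d',\mathrm{free})$, as well as
$$(d,b)\xrightarrow{a}(d',\mathrm{live})\ \text{ if }a\in\Delta_b,\qquad (d,b)\xrightarrow{a}(d',\mathrm{free})\ \text{ if }a\in\Delta_{1-b}.$$
No state is marked.

For a nonempty prefix-closed regular language $I\subseteq\Delta^*$, let $K^I$ be the set of prefixes of the strings $u_i\,e\,a_1\,e\cdots a_j\,e$ with $1\le i\le k$ and $a_1\cdots a_j\in I$. These are exactly the languages $K(M)$ of supervisors. By Proposition 1 and (D2), a member of $\mathcal O$ generates $K^I$ exactly when $R$ simulates an unmarked deterministic generator of $K^I$. Call such an $I$ *feasible*. Feasibility implies $K^I\subseteq L(R)$ and hence $I\subseteq J$.

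The set of prefixes of any one legal string is feasible. Its first letter, if there is one, lies in some $\Delta_b$. The specification answers the first $e$ with the bit $1-b$ and enters the free mode, where it can follow every legal letter. So a supremal element must generate $K^J$. By (D2), a supremal element therefore exists exactly when $J$ is feasible.

Suppose Player II has a winning strategy. Let $R$ answer each $e$ in the live mode with the bit of that strategy. Until the free mode is entered, the letters form a play consistent with the strategy, so $\#$ is never legal. Every other legal letter can be followed. Hence $J$ is feasible.

Conversely, suppose $J$ is feasible. Player II follows a simulation along the branch $u_1$ and names the bits chosen on $e$. Letters of the named set $\Delta_b$ return $R$ to the live mode. No state $(d,b)$ enables $\#$, so $\#$ is never legal and Player II wins.

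Thus a supremal element exists exactly when the machine does not accept. Since EXPTIME is closed under complement, hardness follows. ∎

**Remark 2.** For language specifications, $\Sigma_c\subseteq\Sigma_o$ makes the prefix-closed controllable and observable sublanguages closed under union. Theorem 4 shows that this hypothesis does not make the problem easy when the specification is nondeterministic.

**Theorem 5.** Over a fixed alphabet of six events, for all $k,l\ge1$, there are instances with $(|X|,|Q|)=(k+3,\,l+2)$ and with $(|X|,|Q|)=(k+l+3,\,1)$ in which $\mathcal O$ has a supremal element and every supremal element has at least $2^{kl}$ states. Hence the exponent $\kappa$ in Theorem 3(b) is optimal up to a constant factor.

*Proof.* The events are $a,b,c,e,t,u$. Only $t$ is controllable and only $u$ is unobservable. No state is marked. We use three groups of transitions, with $i\in\mathbb Z_k$, $j\in\mathbb Z_l$, and a state $d$ without successors.

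1. From each of $x_0$ and $x_1$, the events $a,b$ lead to $x_0$, the event $c$ leads to $x_1$, and $t$ leads to $d$. Also $x_1\xrightarrow{u}y_0$.
2. We have $y_i\xrightarrow{a}y_{i+1}$ and $y_0\xrightarrow{t}d$. The events $b,c$ loop at $y_i$.
3. We have $r_j\xrightarrow{b}r_{j+1}$ and $r_j\xrightarrow{e}d$, and $r_j\xrightarrow{t}d$ for $j\neq0$. The events $a,c$ loop at $r_j$.

In the first instance, $G$ consists of groups 1 and 2. The specification consists of group 3 and a state $q_0$ with loops $a,b,c$ and transitions $q_0\xrightarrow{u}r_0$ and $q_0\xrightarrow{t}d$.

In the second instance, $G$ consists of all three groups and the transition $x_1\xrightarrow{u}r_0$. The specification has one state, at which every event loops.

For $w\in\{a,b,c\}^*$, define $\Pi(w)\subseteq\mathbb Z_k\times\mathbb Z_l$ by $\Pi(\epsilon)=\emptyset$ and
$$\Pi(wa)=\Pi(w)+(1,0),\quad\Pi(wb)=\Pi(w)+(0,1),\quad\Pi(wc)=\Pi(w)\cup\{(0,0)\}.$$
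To a plant string $w_1uw_2$ with $w_1,w_2\in\{a,b,c\}^*$, assign the pair $(i,j)$ that counts $a$ and $b$ in $w_2$, modulo $k$ and $l$. Then $\Pi(w)$ is the set of pairs assigned to such strings with projection $w$.

Let $K$ be $L(G)$ without the strings $st$ for which $(0,0)\in\Pi(P(s))$. It is the language $K(M)$ of a supervisor that tracks $\Pi$.

If $st\in K$ and $s$ has pair $(i,j)$, then $j\ne0$. Otherwise $st\in L(G)$ would force $i=0$, and the pair $(0,0)$ is excluded. So the states $r_j$ can follow every continuation in $K$ after $u$. It follows, in both instances, that $G$ and $R$ simulate an unmarked deterministic generator of $K$. By Proposition 1, this generator belongs to $\mathcal O$.

Now let $S\in\mathcal O$. Any state of $S$ reached by a string with pair $(i,j)$ is simulated by $r_j$. In the first instance, this holds because $R$ is deterministic. In the second, (C) makes $e$ active immediately after $u$, so a simulation by $G$ must choose $r_0$ rather than $y_0$.

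Suppose $s't\in L(S)$ and $(0,0)\in\Pi(P(s'))$. Choose a plant string $s$ with the same projection and with pair $(0,0)$. It consists of uncontrollable events, so $s\in L(S)$. Also $st\in L(G)$. By (O), $t$ is active at a state simulated by $r_0$, which is impossible. Thus $L(S)\subseteq K$, and the generator of $K$ is supremal by (D2).

Appending $a^{k-i}b^{l-j}c\,a^ib^j$ to $w$ adds $(i,j)$ to $\Pi(w)$ and preserves its other elements. So all $2^{kl}$ subsets occur as values of $\Pi$. Moreover, $wa^ib^jt\in K$ exactly when $(-i,-j)\notin\Pi(w)$. Different subsets therefore give different languages $w^{-1}K$. Every supremal element is determinate and generates $K$, so it has at least $2^{kl}$ states by (D1).

The first family gives $2^{\Omega(|X||Q|)}$. The second, with $k=l$, gives $2^{\Omega(|X|^2)}$. Taking the larger, and padding with inaccessible states, gives $2^{\Omega(\kappa)}$ for $|X|\ge5$. ∎

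## V. EXAMPLE

A robot takes one of two rails ($a$ or $b$) and then picks up a box ($c$). On the first rail an uncontrollable fault $f$ may occur. The other events are controllable, all events are observable, and no state is marked. The plant and the specification are
$$G:\ x_0\xrightarrow{a}x_1\xrightarrow{c,f}x_3,\quad x_0\xrightarrow{b}x_2\xrightarrow{c}x_3;\qquad R:\ q_0\xrightarrow{a,b}q_1\xrightarrow{c}q_2.$$

The state $q_1$ is reached by two strings and lacks $f$, although $af\in L(G)$. So $R$ is not calculable, and the procedure of [5] stops at its first step. The only accessible state-induced subautomaton in $\mathcal S$ is the single state $q_0$. Algorithm 1 finds $(x_2,x_2),(x_2,q_1)\in W$ and $(x_1,q_1)\notin W$. Hence $A_0=\emptyset$ and $A=\{b\}$, and the supremal element is the path $bc$.

Next, let the plant also take a video on the second rail, by adding a controllable transition $x_2\xrightarrow{d}x_3$. Now $A=\emptyset$, so strong observability permits no move. Algorithm 2 still returns an automaton equivalent to the path $bc$, which is supremal in $\mathcal O$.

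Finally, add $q_0\xrightarrow{b}q_3\xrightarrow{d}q_2$ to the specification. The paths $bc$ and $bd$ are both maximal in $\mathcal O$. A determinate automaton simulating both would have $c$ and $d$ active at one state, and no state of $R$ could simulate that state. So $\mathcal O$ has no supremal element.

## VI. CONCLUSIONS

For finite automata ordered by simulation, calculability is unnecessary. The supremal controllable and strong observable sub-specification is computable in polynomial time whenever that class is nonempty. Under simulation-based observability itself, every solution lies below a finite maximal one. The worst-case size of a smallest supremal solution is $2^{\Theta(|X|(|X|+|Q|))}$, and deciding its existence is EXPTIME-complete. As in [5], nonblocking is not required, and these results do not address it.
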